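# Nonparametric Learning with Feedback: Convergence in Norm and the Exact Condition on the Shocks

Claude

*Autonomous unpublished manuscript*

Chen and White (1998) studied agents who learn an element of a Hilbert space from data that their own beliefs help to generate, and stated conditions for convergence in the weak topology. We obtain convergence in norm in any separable Banach space. Updates are bounded on bounded sets, and the system is uniformly continuous in states and beliefs but only measurable in the shocks. We also require stable mean dynamics, a weak law of large numbers that holds uniformly over bounded sets of frozen beliefs, and one condition on the shocks. The last condition is exact. With stationary ergodic shocks, gains of order $1/n$, and initial states that may depend on presample shocks, every such system follows its mean dynamics almost surely if and only if each finite block of distant shocks is asymptotically nonsingular given the past. Mixing is unnecessary, and geometric strong mixing is insufficient. For nonstationary shocks we find the exact condition for convergence in probability in Hilbert space. *Journal of Economic Literature* Classification Numbers: C14, C62, D83.

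## 1. INTRODUCTION

Adaptive learning is usually analyzed by comparing the agents' estimates with an ordinary differential equation (ODE) whose stable points are the equilibria of interest (e.g., [12, 16]). Chen and White [8], henceforth CW, extended this method to agents who estimate an entire function. Their main result, Theorem 2.1, adapts a theorem of Kushner and Clark [14] to Hilbert space. It asserts that the estimates approach the stable set of the ODE in the weak topology.

Does averaging still work when beliefs have infinitely many coordinates? In finite dimensions, compactness lets one pass from fixed beliefs to the beliefs agents actually hold. In infinite dimensions, beliefs can keep moving into new directions and can retain fine details of past shocks. Noise that averages out at every fixed belief may then fail to average out along the learning path. In fact, CW's theorem is false as printed (Remark 2.3). Weak convergence, when it does hold, leaves open whether the distance between beliefs and equilibrium shrinks at all.

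This paper gives a version of the theorem with convergence in norm, and determines the shock processes for which it holds. We consider systems whose updates are bounded on balls and which are uniformly continuous in states and beliefs. Theorem 2.1 shows that such a system follows its ODE in norm, in any separable Banach space, under two further conditions. The first is a weak law of large numbers at frozen beliefs, uniform on balls. The second is a total variation condition on finite blocks of shocks. We do not use weak continuity, compactness, or CW's assumption on the response of the state to belief paths. In Hilbert space the law of large numbers follows from the condition on the shocks whenever the economy forgets its initial state and mean updates converge uniformly on balls (Proposition 3.1).

Our main result, Theorem 3.4, is a characterization. For stationary ergodic shocks, the ODE method is valid for all these systems if and only if the joint law of the past and a distant block of shocks has a vanishing singular part relative to the product of its marginals. Validity is almost sure for gains of order $1/n$, and in probability for all decreasing gains that tend to zero and have infinite sum. The condition holds for all processes with conditional densities, however long their memory. It fails for some geometrically strong mixing Markov chains. Whenever it fails, we construct a Lipschitz system in Hilbert space whose ODE is globally exponentially stable and whose bounded estimates do not converge to the equilibrium even weakly. For prescribed gains and non-Markov shocks, this system's initial state depends on presample shocks. Theorem 3.8 gives a corresponding characterization, in probability, for arbitrary nonstationary shocks.

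Several of our tools are borrowed. Freezing the parameter over short stretches is standard [14, 15], as is the passage from vanishing noise sums to convergence [4]. Total variation bounds on lagged conditional laws are used for convex problems without feedback in [1, 9], and for gradient descent in Hilbert space with mixing Markov data in [19]. Absolute regularity plays a similar role for uniform laws of large numbers [17]. Applying the ergodic theorem to conditional densities goes back to Györfi [10].

The closest results on norm convergence in Banach space concern linear recursions [20], relatively compact paths [18], or contraction-type drifts with exogenous noise entering additively or through a scalar factor [11]. Borkar [5] treats non-Markov noise in finite dimensions when its conditional law is continuous in the past. These works give sufficient conditions. To our knowledge, the characterizations of the shocks and the construction that proves their necessity are new.

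Section 2 presents the algorithms and the convergence theorem. Section 3 gives the necessary and sufficient conditions. Section 4 applies them to a cobweb model and to the learning of value functions, and Section 5 summarizes. Definitions are collected in Appendix A and proofs in Appendix B.

## 2. ALGORITHMS AND CONVERGENCE IN NORM

### 2.1. *The Basic Algorithm*

Beliefs lie in a real separable Banach space $\mathbb B$, states in a separable metric space $\Xi$, and shocks in a standard Borel space $G$. A *ball* is a closed ball of $\mathbb B$ centered at the origin. Learning follows

$$\hat\theta_{n+1}=\hat\theta_n+a_nM(\hat\xi_n,\hat\theta_n,Z_n),\qquad \hat\xi_{n+1}=\rho(\hat\xi_n,\hat\theta_{n+1},Z_{n+1}),\qquad n\ge0. \tag{2.1}$$

Date-dependent maps $M_n$ and $\rho_n$ are covered by making the date a component of $Z_n$. A *system* consists of the spaces $\mathbb B$ and $\Xi$, the maps $M$ and $\rho$, and the initial conditions. We write CW-A.7 for Assumption A.7 of CW, and so on.

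*Assumption A.1.* The shocks $\{Z_n\}$ are adapted to a filtration $\{\mathscr F_n\}$, and $(\hat\xi_0,\hat\theta_0)$ is $\mathscr F_0$-measurable.

*Assumption A.2.* The gains $a_n>0$ are nonrandom and nonincreasing, with $a_n\to0$ and $\sum a_n=\infty$.

Put $t_n=\sum_{i<n}a_i$ and $I_n=\{i\ge n:t_i<t_n+1\}$. The next assumption imposes no continuity in the shock.

*Assumption A.3.* $M$ and $\rho$ are Borel measurable. For each ball $B$, $M$ is bounded on $\Xi\times B\times G$, and $M$ and $\rho$ are uniformly continuous in $(\xi,\theta)\in\Xi\times B$, uniformly in $z\in G$.

We now describe the economy under frozen beliefs. Given $\xi$, $\theta$ and $w=(z_0,\dots,z_{k-1})$, let $\xi_0=\xi$ and $\xi_{j+1}=\rho(\xi_j,\theta,z_{j+1})$. For a map $\bar M:\mathbb B\to\mathbb B$ define

$$\Delta_k(\xi,\theta,w)=\Big\|\frac1k\sum_{j=0}^{k-1}M(\xi_j,\theta,z_j)-\bar M(\theta)\Big\|,\qquad g_k(\theta,w)=\sup_\xi\Delta_k(\xi,\theta,w).$$

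Let $W_n^k=(Z_n,\dots,Z_{n+k-1})$. If $\{Z_n\}$ is a time-homogeneous Markov chain with respect to $\{\mathscr F_n\}$, one may instead take
$$g_k(\theta,w)=\sup_\xi E[\Delta_k(\xi,\theta,W_n^k)\mid Z_n=z_0],$$
computed from the transition kernel. We call this the *Markov form*.

*Assumption A.4.* There is a map $\bar M$ such that, for each ball $B$,
$$\inf_k\ \limsup_n\ \sup_{\theta\in B}Eg_k(\theta,W_n^k)=0.$$

The supremum over $\theta$ stands outside the expectation, so no law of large numbers is required to hold simultaneously for all beliefs.

The last assumption concerns the shocks. Using regular conditional distributions, let

$$\delta_n^{k,L}=\sup_{A\subset G^k\text{ Borel}}\ \frac1L\sum_{j=1}^L\big[\mathbb P(W_{n+j}^k\in A\mid\mathscr F_n)-\mathbb P(W_{n+j}^k\in A)\big].$$

*Assumption A.5.* For each $k$, $\ \inf_L\limsup_nE\delta_n^{k,L}=0$.

*Assumption A.5′.* $a_n\log n\to0$, and for each $k$, $\ \inf_L\limsup_n\sum_{i\in I_n}a_i\delta_i^{k,L}=0$ a.s.

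Suppose the filtration is generated by the shocks and by information independent of them. Then $\beta$-mixing at any rate implies A.5. If $a_n\log n\to0$, then $\phi$-mixing at any rate implies A.5′. Stationarity is not needed for either statement.

We measure the departure of the path from the ODE $\dot\theta=\bar M(\theta)$ by

$$\varepsilon_n(B,T)=\sup_m\Big\|\sum_{i=n}^{m-1}a_i\big[M(\hat\xi_i,\hat\theta_i,Z_i)-\bar M(\hat\theta_i)\big]\Big\|.$$

The supremum runs over $m>n$ such that $t_{m-1}<t_n+T$ and $\hat\theta_n,\dots,\hat\theta_{m-1}\in B$. It is zero if there is no such $m$. Stability and attraction are understood in norm, and attraction is uniform over the set attracted (Appendix A).

**THEOREM 2.1.** *Let (2.1) satisfy* A.1–A.4.

(i) *For every ball $B$ and every $T$, $\varepsilon_n(B,T)\to0$ in probability under* A.5, *and almost surely under* A.5′.

*Suppose also that $\bar M$ is Lipschitz on balls and that $\Theta^*$ is asymptotically stable for $\dot\theta=\bar M(\theta)$.*

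(ii) *Under* A.5′, *if $\Theta^*$ attracts a set $D$, then $\inf_{\theta\in\Theta^*}\|\hat\theta_n-\theta\|\to0$ almost surely on the event that $\hat\theta_n\in D$ infinitely often.*

(iii) *Under* A.5, *if $\Theta^*$ attracts every ball and $\|\hat\theta_n\|$ is bounded in probability, then $\inf_{\theta\in\Theta^*}\|\hat\theta_n-\theta\|\to0$ in probability.*

We call the assertions made under A.5′ the *almost sure conclusions*, and those made under A.5 the *conclusions in probability*.

*Remark 2.2.* (a) Parts (i) and (ii) do not assume bounded estimates, and the feedback condition CW-A.7 is absent. For example, let $\Xi$ be the circle, let the shocks be i.i.d. uniform, and let $\rho(\xi,\theta,z)=h(\xi,\theta)+z$. The frozen states are then i.i.d. after one step. So A.4 holds in Markov form for any Hilbert-valued update $M(\xi,\theta)$ satisfying A.3, however strongly $h$ expands distances.

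(b) Our hypotheses do not contain those of CW. They allow random gains and feedback that depends on the whole history, and their continuity and averaging conditions are not uniform in $n$ and $\theta$, respectively. The next remark shows that their hypotheses have to be strengthened. Kernel updates with shrinking bandwidth, which are unbounded in $L_2$, fall outside both their Theorem 2.1 and ours.

*Remark 2.3.* In $\mathbb R\oplus L_2(\mathbb R)$ let $e=(1,0)$ and $v_n=(0,\psi(\cdot-t_n))$, where $\psi$ is smooth, has compact support, and has norm one. Put
$$M_n(\theta)=-\theta+\langle\theta,v_n\rangle\,[e+v_n+(v_{n+1}-v_n)/a_n].$$
These linear maps are uniformly bounded in operator norm. Since $v_n\to0$ weakly, $M_n(\theta)\to-\theta$ for every $\theta$. With $\Xi$ a single point, the hypotheses of both branches of CW's Theorem 2.1 hold with $\bar M(\theta)=-\theta$. Yet $\hat\theta_0=e+v_0$ gives $\hat\theta_n=e+v_n$, which converges weakly to $e\ne0$.

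### 2.2. *The Algorithm with Resetting*

CW also consider expanding truncations, a device due to [7]. Fix $\bar\theta\in\mathbb B$ and thresholds $\|\bar\theta\|<R_0<R_1<\cdots\to\infty$. If $\nu$ resets have occurred and the update in (2.1) has norm above $R_\nu$, the agents reset to $\hat\theta_{n+1}=\bar\theta$. The next result replaces the Lyapunov functional in CW's Theorem 2.4 by stability of the ODE.

**COROLLARY 2.4.** *Assume* A.1–A.4 *and* A.5′. *Let $\bar M$ be Lipschitz on balls, and let $\Theta^*$ be asymptotically stable and attract $\{\bar\theta\}$. Then almost surely there are only finitely many resets. If $\Theta^*$ attracts every ball, the estimates approach $\Theta^*$ in norm almost surely.*

## 3. NECESSARY AND SUFFICIENT CONDITIONS ON THE SHOCKS

### 3.1. *Economies That Forget Their Initial State*

We first give a convenient way to verify A.4. For $w=(z_0,\dots,z_l)$ let $F_l(\xi,\theta,w)=M(\xi_l,\theta,z_l)$ be the frozen update after $l$ periods. Fix $\xi^\circ\in\Xi$.

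*Assumption C.1.* There is a map $\bar M$ such that, for each ball $B$:

(a) $\lim_l\limsup_n\sup_{\theta\in B}E\sup_{\xi,\xi'}\|F_l(\xi,\theta,W_n^{l+1})-F_l(\xi',\theta,W_n^{l+1})\|=0$;

(b) $\lim_l\limsup_n\sup_{\theta\in B}\|EF_l(\xi^\circ,\theta,W_n^{l+1})-\bar M(\theta)\|=0$.

Given A.3, part (a) holds when $\Xi$ is bounded and $\rho$ is a uniform contraction in $\xi$, as in CW-C.4(a).

**PROPOSITION 3.1.** *Assume* A.1 *and* A.3. *If the shocks are stationary,* C.1(a) *implies* C.1(b) *for a unique $\bar M$. For any shocks, if $\mathbb B$ is a Hilbert space, then* C.1 *and* A.5 *imply* A.4.

Our necessity results exhibit the following kind of failure.

**DEFINITION 3.2.** Given shocks and gains, a system is *deceptive* if it has these three properties.

1. $\mathbb B=\mathbb H_0\oplus\mathbb R$ is a Hilbert space and $\Xi$ is a closed bounded convex subset of a separable Hilbert space. A.1 and A.3 hold, and $M$ and $\rho$ are Lipschitz in $(\xi,\theta)$ uniformly in $z$.
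2. C.1 holds with $\bar M(x,b)=\gamma(-x,\|x\|-b)$ for some $\gamma>0$.
3. $\hat\theta_0=0$ and $\|\hat\theta_n\|$ is bounded by a constant, but the real coordinate of $\hat\theta_n$ does not tend to zero in probability.

For this $\bar M$ the origin is globally exponentially stable. Agents in a deceptive system start at the equilibrium and nevertheless fail to converge to it, even weakly.

### 3.2. *Stationary Shocks*

*Assumption C.2.* $\{Z_n:n\in\mathbb Z\}$ is stationary and ergodic. $\mathscr F_n$ is generated by $Z^n=(\dots,Z_{n-1},Z_n)$, possibly together with a fixed $\sigma$-field independent of the shocks.

**DEFINITION 3.3.** Let $\mu$ be the law of $Z^0$ and $\pi_k$ the law of $W_0^k$. For $j\ge1$ put
$$s_k(j)=\sup\{\mathbb P((Z^0,W_j^k)\in N):(\mu\otimes\pi_k)(N)=0\}.$$
This is the mass of the singular part of the joint law. The shocks are *asymptotically nonsingular* if $\inf_js_k(j)=0$ for every $k$.

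**THEOREM 3.4.** *Under* C.2 *the following are equivalent.*

(a) *The shocks are asymptotically nonsingular.*

(b) A.5 *holds.*

(c) *The almost sure conclusions of Theorem 2.1 hold whenever* A.1–A.4 *hold and $\sup_nna_n<\infty$.*

(d) *The conclusions in probability of Theorem 2.1 hold whenever* A.1–A.4 *hold.*

*If* (a) *holds and the gains satisfy* A.2 *and $\sup_nna_n<\infty$, then* A.5′ *holds.*

*If* (a) *fails, then for every gain sequence satisfying* A.2 *there is a deceptive system satisfying* A.4, *whose initial state is a function of $Z^0$. The initial state can be made nonrandom for a suitably chosen gain sequence, and for every gain sequence if the shocks are Markov.*

In particular, consider a Hilbert-valued system satisfying A.1, A.3 and C.1(a), with $a_n=1/(n+1)$. Ergodicity and asymptotic nonsingularity then give the almost sure conclusions, and no averaging assumption has to be checked.

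*Remark 3.5.* (a) Suppose the law of $W_1^k$ given $Z^0$ has a density $p(Z^0,\cdot)$ with respect to a nonrandom $\sigma$-finite measure. Then $s_k(1)=0$, because $p$ vanishes almost everywhere on the set where the marginal density vanishes. This covers all countably valued processes and all $\mathbb R^d$-valued processes with conditional Lebesgue densities. It also covers the sum of any stationary ergodic $\mathbb R^d$-valued process and independent i.i.d. noise with a density. None of these need be mixing. Every stationary $\beta$-mixing process is asymptotically nonsingular too, since $s_k(j)\le\beta(j)$.

(b) Andrews' [3] chain $Z_{n+1}=(Z_n+\epsilon_{n+1})/2$, with fair coin tosses $\epsilon_n\in\{0,1\}$, is geometrically near epoch dependent on an i.i.d. sequence. Since $Z_0=2^jZ_j$ modulo one, $s_1(j)=1$ for all $j$.

(c) Let $Z_n$ consist of countably many independent copies of a symmetric $\pm1$ chain with autocorrelation $1/2$ (for constructions of this kind see [6]). Products of finitely many coordinates form an orthonormal basis of eigenfunctions of the transition operator, so $\alpha(j)\le2^{-j}$. The average product of corresponding coordinates of $Z_0$ and $Z_j$ is almost surely $2^{-j}$, whereas it is zero under the product law. Again $s_1(j)=1$.

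The chains in (b) and (c) therefore admit deceptive systems with $a_n=1/(n+1)$ and nonrandom initial conditions.

The restriction on the gains in Theorem 3.4(c) is also exact. The reason is the familiar failure of ergodic averages over short moving windows [2].

**PROPOSITION 3.6.** *Let* A.2 *hold with $\sup_nna_n=\infty$. There is a stationary ergodic $\{0,1\}$-valued process for which the recursion $\hat\theta_{n+1}=\hat\theta_n+a_n(Z_n-\hat\theta_n)$ almost surely fails to converge to $EZ_0$.*

Singular shocks are harmless when the system is uniformly continuous in them. The next result needs no assumption on the geometry of $\mathbb B$, so it covers the supremum norm, a case CW left for later work.

**THEOREM 3.7.** *Assume* A.1–A.3, C.1(a) *and* C.2. *Let $G$ be a Polish metric space, and let $M$ and $\rho$ be uniformly continuous on $\Xi\times B\times G$ for each ball $B$. Then the conclusions in probability of Theorem 2.1 hold, with $\bar M$ as in Proposition 3.1. If $\sup_nna_n<\infty$, so do the almost sure conclusions.*

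### 3.3. *Heterogeneous Shocks*

Now let both the law of the shocks and the system vary with the date.

**THEOREM 3.8.** *Let $Z_n=(n,Z_n')$, $n\ge0$, where $\{Z_n'\}$ is any process in a standard Borel space, and let $\mathscr F_n=\sigma(Z_0,\dots,Z_n)$. The following are equivalent.*

(a) A.5 *holds.*

(b) *The conclusions in probability of Theorem 2.1 hold whenever $\mathbb B$ is a Hilbert space and* A.1–A.3 *and* C.1 *hold.*

(c) *No gain sequence satisfying* A.2 *admits a deceptive system.*

Here blocks with different dates have disjoint supports. So A.5 says that, for each $k$,
$$\inf_L\ \limsup_n\ \frac1L\sum_{j=1}^L\beta\big(\mathscr F_n,\sigma(W_{n+j}^k)\big)=0.$$

## 4. APPLICATIONS

The first example shows that singular shocks can defeat learning in a simple economic model. The second illustrates convergence in the supremum norm. Both use $a_n=1/(n+1)$.

**EXAMPLE 4.1.** A Cobweb Model with Random Matching.

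Markets are indexed by $x\in\mathbb T=\mathbb R/\mathbb Z$. The producer based at $x$ expects the price $\hat\theta_n(x)$ and supplies $\psi(\hat\theta_n(x))$, where $\psi$ is nondecreasing and Lipschitz. At date $n$, market $x$ is served by the producer based at $x+Z_n$. Its price is $f(x)-\psi(\hat\theta_n(x+Z_n))$, where $f\in L_2(\mathbb T)$.

Producers average the past prices of their home markets. Thus $\mathbb B=L_2(\mathbb T)$ and
$$M(\theta,z)=f-\psi(\theta(\cdot+z))-\theta.$$
We use resetting with $\hat\theta_0=\bar\theta$. Let the shocks satisfy C.2 and have uniform marginal law. The equilibrium forecast is $\theta^*=f-c^*$, where $c^*$ is the unique solution of $c=\int\psi(f-c)$.

**PROPOSITION 4.1.** (i) *If the shocks are asymptotically nonsingular, then $\|\hat\theta_n-\theta^*\|\to0$ a.s., for every $\bar\theta$.*

(ii) *Let $Z_n=Z_0+n\omega$ with $\omega$ irrational, let $f=0$, and let $\psi(u)=\Lambda u$ with $\Lambda>1$. There is a continuous $\bar\theta\ne\theta^*$ to which the estimates are almost surely reset infinitely often.*

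*Remark.* The ODE is the same whether the matching is i.i.d. or a rotation. Adding independent i.i.d. noise with a density to the rotation, however concentrated the noise, restores convergence by (i). Theorem 3.7 does not apply here, because translation is not uniformly continuous in $z$ on balls of $L_2$.

**EXAMPLE 4.2.** Learning a Value Function.

An agent has an individual state in a compact metric space $S$ and discount factor $\lambda\in(0,1)$. The payoff $U(s,s',\xi,z)$ is bounded and uniformly continuous, and is Lipschitz in the aggregate state $\xi$ with constant $c_U$. Take $\mathbb B=C(S)$ and
$$M(\xi,\theta,z)(s)=\max_{s'\in S}\{U(s,s',\xi,z)+\lambda\theta(s')\}-\theta(s).$$
Let $\Xi$ be bounded and $G$ Polish. Let $\rho$ be uniformly continuous, and Lipschitz in $\xi$ and $\theta$ with constants $c_0<1$ and $c_1$, respectively.

**PROPOSITION 4.2.** *Assume* A.1, C.2 *and $\lambda+c_Uc_1/(1-c_0)<1$. Then $\bar M$ has a unique zero $\theta^*$, and $\sup_s|\hat\theta_n(s)-\theta^*(s)|\to0$ a.s.*

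*Remark.* The limit is the value function of an agent who treats aggregate conditions as independent draws from the long-run distribution generated by $\theta^*$.

## 5. SUMMARY

For locally bounded, uniformly continuous learning systems, a weak law of large numbers that is uniform on balls of frozen beliefs yields the ODE approximation in norm, provided the shocks satisfy A.5 or A.5′. For stationary ergodic shocks the exact requirement is asymptotic nonsingularity. Ergodicity alone suffices for systems that forget their initial state and are uniformly continuous in the shocks.

We have not treated rates of convergence or kernel updates with shrinking bandwidth. We also do not know the exact condition for non-Markov shocks when both the gains $1/(n+1)$ and nonrandom initial conditions are imposed.

## APPENDIX A: DEFINITIONS

Let $\bar M$ be Lipschitz on balls, and let $\Phi_t$ be the solution map of $\dot\theta=\bar M(\theta)$. For a nonempty bounded set $\Theta^*$ put $O_\eta=\{\theta:\operatorname{dist}(\theta,\Theta^*)<\eta\}$.

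We say that $\Theta^*$ *attracts* $D$ if the solutions starting in $D$ exist for all $t\ge0$, remain in one ball, and satisfy $\sup_{\theta\in D}\operatorname{dist}(\Phi_t\theta,\Theta^*)\to0$. It is *asymptotically stable* if it attracts some $O_\eta$ and if, for each $\eta>0$, there is $\eta'>0$ with $\Phi_t(O_{\eta'})\subset O_\eta$ for all $t\ge0$.

The mixing coefficients $\alpha$, $\beta$ and $\phi$ are the usual ones [6]. In particular,
$$\beta(\mathscr A,\sigma(W))=E\sup_A|\mathbb P(W\in A\mid\mathscr A)-\mathbb P(W\in A)|,$$
and $\phi$ is obtained by replacing the expectation with the essential supremum.

Suprema over Borel sets can be restricted to a countable generating algebra, and suprema over $\xi$ to a countable dense set. They are therefore measurable, and sets that nearly attain them can be chosen measurably.

## APPENDIX B: MATHEMATICAL PROOFS

**LEMMA B.1.** *Assume* A.2.

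(a) *If $\|y_i\|\le c$ for $n\le i<m$, and $0\le j\le L$, then*
$$\Big\|\sum_{i=n}^{m-1}a_iy_i-\sum_{i=n}^{m-1-L}a_iy_{i+j}\Big\|\le2cLa_n.$$

(b) *Let $X_i$ be real, bounded by $c$, and $\mathscr F_{i+q}$-measurable for a fixed $q\ge1$. Then*
$$\Gamma_n(X)=\max_{m\in I_n}\Big|\sum_{i=n}^ma_i(X_i-E[X_i\mid\mathscr F_i])\Big|$$
*tends to zero in mean, and almost surely if $a_n\log n\to0$.*

(c) *If $X_i$ is real, bounded, stationary and ergodic, and $\sup_nna_n<\infty$, then $\sum_{i\in I_n}a_iX_i\to EX_0$ a.s.*

*Proof.* (a) The second sum omits at most $L$ of the $y_i$. On the others the coefficients differ by $a_{i-j}-a_i\ge0$, and these differences add up to at most $ja_n$.

(b) Split the sum by residues modulo $q$. This gives $q$ martingales with increments bounded by $2ca_i$, and $\sum_{I_n}a_i^2\le a_n(1+a_n)$. The maximal Azuma–Hoeffding inequality gives
$$\mathbb P(\Gamma_n>\eta)\le2q\exp\{-\eta^2/(8q^2c^2a_n(1+a_n))\}.$$
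The bound tends to zero, and is summable if $a_n\log n\to0$. Finally, $\Gamma_n$ is bounded.

(c) Let $S_i=\sum_{0\le l<i}(X_l-EX_0)$ and $\eta>0$. By the ergodic theorem, almost surely $|S_i|\le\eta i$ for large $i$. With $I_n=\{n,\dots,m\}$ and $n$ large, summation by parts bounds $|\sum_{I_n}a_i(X_i-EX_0)|$ by
$$\eta\Big[(m+1)a_m+na_n+\sum_{i=n+1}^mi(a_{i-1}-a_i)\Big]=\eta\Big[2na_n+\sum_{I_n}a_i\Big].$$
Since $\sum_{I_n}a_i\to1$, the claim follows. ∎

*Proof of Theorem 2.1.* (i) Splitting the time interval reduces the claim to $T=1$. Fix $B$, and let $C$ bound $\|M\|$ on $\Xi\times B\times G$.

By A.4, $\bar M$ is a uniform limit on $B$ of maps $\theta\mapsto E[k^{-1}\sum_jM(\xi_j,\theta,Z_{n+j})]$ with $\xi_0=\xi^\circ$. So $\bar M$ is bounded by $C$ and uniformly continuous on $B$. Consequently $0\le g_k\le2C$, and $g_k$ is uniformly continuous in $\theta\in B$, uniformly in $w$.

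Fix $\eta>0$ and choose $k$ such that $\sup_{\theta\in B}Eg_k(\theta,W_i^k)\le\eta$ for all large $i$. Fix $L$, write $g=g_k$ and $W_i=W_i^k$, and set
$$\begin{aligned}e_i&=M(\hat\xi_i,\hat\theta_i,Z_i)-\bar M(\hat\theta_i),\\ X_i&=1(\hat\theta_i\in B)\,\Delta_k(\hat\xi_i,\hat\theta_i,W_i),\\ Y_i&=1(\hat\theta_i\in B)\,L^{-1}\textstyle\sum_{j=1}^Lg(\hat\theta_i,W_{i+j}).\end{aligned}$$
Let $m$ be admissible in the definition of $\varepsilon_n(B,1)$. Below, $o(1)$ denotes nonrandom terms that are independent of $i$ and $m$ and vanish as $n\to\infty$.

For $n\le i\le i+j<m$ we have $\|\hat\theta_{i+j}-\hat\theta_i\|\le Cja_n$. By A.3 and induction on $j<k$, the state $\hat\xi_{i+j}$ is within $o(1)$ of the frozen state $\xi_j$ computed from $(\hat\xi_i,\hat\theta_i,W_i)$. Hence $\|k^{-1}\sum_{j<k}e_{i+j}\|\le X_i+o(1)$ for $n\le i<m-k$. Averaging Lemma B.1(a) over $0\le j<k$ gives
$$\Big\|\sum_{i=n}^{m-1}a_ie_i\Big\|\le\sum_{i=n}^{m-1}a_iX_i+o(1)\le\sum_{i=n}^{m-1}a_ig(\hat\theta_i,W_i)+\Gamma_n(X)+o(1).$$
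The second inequality uses $X_i\le g(\hat\theta_i,W_i)$ or, in the Markov form, $E[X_i\mid\mathscr F_i]\le g(\hat\theta_i,W_i)$.

Now apply Lemma B.1(a) to $y_i=g(\hat\theta_i,W_i)$, average over $1\le j\le L$, and use the uniform continuity of $g$:
$$\sum_{i=n}^{m-1}a_ig(\hat\theta_i,W_i)\le\sum_{i\in I_n}a_iY_i+o(1).$$
Since $\hat\theta_i$ is $\mathscr F_i$-measurable and $0\le g\le2C$, for large $i$ we have
$$E[Y_i\mid\mathscr F_i]\le\eta+2C\delta_i^{k,L}. \tag{b.1}$$
Combining these bounds,
$$\varepsilon_n(B,1)\le\eta+2C\sum_{i\in I_n}a_i\delta_i^{k,L}+\Gamma_n(X)+\Gamma_n(Y)+o(1). \tag{b.2}$$
Lemma B.1(b) applies to $X$ and $Y$ with $q=k+L$. Under A.5 take expectations in (b.2), and under A.5′ argue pathwise. In either case take the upper limit in $n$, then the infimum over $L$, and then let $\eta\to0$.

(ii) Suppose solutions from a set $D'$ stay in the ball of radius $R$. Let $B$ have radius $R+1$, and let $\ell$ be the Lipschitz constant of $\bar M$ on $B$. Let $\hat\theta_n\in D'$ and put $d_m=\|\hat\theta_m-\Phi_{t_m-t_n}\hat\theta_n\|$. If $t_m\le t_n+T$ and $\hat\theta_n,\dots,\hat\theta_{m-1}\in B$, then
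$$d_m\le\varepsilon_n(B,T)+\ell CTa_n+\ell\sum_{i=n}^{m-1}a_id_i.$$
By Gronwall's inequality,
$$d_m\le\kappa_n:=[\varepsilon_n(B,T)+\ell CTa_n]e^{\ell T}. \tag{b.3}$$
If $\kappa_n<1$, induction on $m$ shows that the estimates do stay in $B$. So (b.3) then holds whenever $t_n\le t_m\le t_n+T$.

Fix an outcome at which (i) holds for all integer radii and all integer $T$, and at which $D$ is visited infinitely often. Given $\eta>0$, choose $\eta'\le\eta$ such that $O_{\eta'}$ is attracted and $\Phi_t(O_{\eta'})\subset O_\eta$ for all $t$. Let $D'=D\cup O_{\eta'}$, and choose $T\ge2$ with $\Phi_t(D')\subset O_{\eta'/2}$ for $t\ge T-1$.

For large $n$ we have $a_n<1$ and $\kappa_n<\min(1,\eta'/2)$. Then $\hat\theta_n\in D'$ implies $\hat\theta_m\in O_{\eta'}$, where $m>n$ is the last index with $t_m\le t_n+T$. If $\hat\theta_n\in O_{\eta'}$, the intermediate estimates lie in $O_{2\eta}$. Iterating from a late visit to $D$ shows that $\hat\theta_n\in O_{2\eta}$ eventually.

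(iii) Given $\eta\in(0,1)$, choose a ball $D'$ with $\mathbb P(\hat\theta_n\notin D')\le\eta$ for all $n$. Choose $T\ge2$ with $\Phi_t(D')\subset O_\eta$ for $t\ge T-1$. For large $m$ pick $n$ with $T-1\le t_m-t_n\le T$. By (b.3),
$$\mathbb P(\hat\theta_m\notin O_{2\eta})\le\eta+\mathbb P(\kappa_n\ge\eta),$$
and the last term vanishes by (i). ∎

*Proof of Corollary 2.4.* In the definition of $\varepsilon_n(B,T)$, require also that none of $\hat\theta_{n+1},\dots,\hat\theta_{m-1}$ results from a reset. The proof of Theorem 2.1(i) is unchanged.

Suppose there are infinitely many resets. Then the threshold tends to infinity, so for each ball there is a date after which no reset occurs from that ball. The proof of Theorem 2.1(ii) now applies with $D=\{\bar\theta\}$. It shows that the estimates eventually stay in a ball, so resets cease. This is a contradiction.

With finitely many resets, the estimates are bounded and eventually obey (2.1). The same proof, with $D$ a ball, gives the last assertion. ∎

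*Proof of Proposition 3.1.* For $j\ge l$, the frozen update at step $j$ from date $n$ satisfies
$$M(\xi_j,\theta,Z_{n+j})=F_l(\xi_{j-l},\theta,W_{n+j-l}^{l+1}). \tag{b.4}$$
Under stationarity, (b.4) and C.1(a) show that the maps $\theta\mapsto EF_l(\xi^\circ,\theta,W_0^{l+1})$ form a uniformly Cauchy sequence on each ball. This proves the first claim.

For the second, fix $B$, $C$ and $\eta$. Choose $l$ so that both expressions in C.1 are at most $\eta$ for large $n$. For $\theta\in B$, let $V_i$ be $F_l(\xi^\circ,\theta,W_i^{l+1})$ minus its mean. By (b.4), for large $n$,
$$E\sup_\xi\Delta_k(\xi,\theta,W_n^k)\le2\eta+O(Cl/k)+E\Big\|\frac1k\sum_{i=n}^{n+k-1}V_i\Big\|. \tag{b.5}$$

Replacing $V_i$ by $\tilde V_i=L^{-1}\sum_{j=1}^LV_{i+j}$ changes the last term by $O(CL/k)$. We have $\|E[\tilde V_i\mid\mathscr F_i]\|\le2C\delta_i^{l+1,L}$. The differences $\tilde V_i-E[\tilde V_i\mid\mathscr F_i]$ are bounded by $4C$, and are orthogonal when their indices differ by at least $L+l$. So the upper limit in $n$ of the last term in (b.5) is at most
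$$O(CL/k)+2C\limsup_nE\delta_n^{l+1,L}+4C\sqrt{2(L+l)/k},$$
uniformly in $\theta\in B$. Choose $L$ by A.5, and then let $k\to\infty$. ∎

The next lemma is the core of the necessity proofs. Each coordinate of the belief acts as a wager on a set of shock blocks. At frozen beliefs every wager is fair. The state, however, places a small stake on the wager recommended by past shocks, and feedback compounds its winnings.

**LEMMA B.2.** *Assume* A.2 *and either* C.2 *or the setting of Theorem 3.8. Let $k\ge1$, $d=k-1$ and $0<c\le1$. For each $r\ge1$ suppose we are given:*

- *integers $K_r,m_r\ge1$ and $0\le n_r\le m_r$, with $m_r\le n_r+1$ in the setting of Theorem 3.8;*
- *a Borel map $Q_r$ from $G$ to a finite alphabet, applied letter by letter to blocks;*
- *for each word $u$ of length $m_r$, a set $A_{r,u}$ of words of length $k$.*

*Put*
$$U_r=Q_r(Z_{n_r-m_r+1},\dots,Z_{n_r}),\qquad \tau_r=\sum_{j=1}^{K_r}a_{n_r+j+d},$$
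$$p_{r,u,n}=\mathbb P(Q_r(W_n^k)\in A_{r,u}),\qquad f_{r,u,n}=1(Q_r(W_n^k)\in A_{r,u})-p_{r,u,n}.$$
*Suppose that*
$$\sum_{j=1}^{K_r}a_{n_r+j+d}\,Ef_{r,U_r,n_r+j}\ge c\tau_r\quad\text{for all }r,\qquad \frac{\tau_r}{\log(r/a_{n_r})}\to\infty. \tag{b.6}$$
*Then a deceptive system exists. Its initial state is a function of the shocks dated $0$ or earlier, and is nonrandom if $n_r=m_r$ for all $r$. Under* C.2, *the system satisfies* A.4 *if $p_{r,u,0}\le1/r$ for all $r$ and $u$.*

*Proof. Step 1: the system.* Let $\mathbb K$ have an orthonormal basis $e_{r,u}$, where $u$ ranges over the finite words in the $r$th alphabet, including the empty word. The coordinates with a given $r$ form *block* $r$.

Let $\Pi_0$ and $\Pi_-$ be the projections onto the words of length equal to $m_r$ and less than $m_r$, respectively. Put $\mathbb H_0=\Pi_0\mathbb K$. Let $V_z$ be the isometry that appends a letter, $V_ze_{r,u}=e_{r,uQ_r(z)}$. Let $Jx=x/\max(1,\|x\|)$, which is 1-Lipschitz.

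Beliefs are $\theta=(x,b)\in\mathbb H_0\oplus\mathbb R$. States are $\xi=(\sigma,\zeta^1,\dots,\zeta^k)\in\mathbb K^{k+1}$ such that $\|\zeta^i\|\le1$, $\sigma=(\Pi_-+\Pi_0)\sigma$, and block $r$ of $\sigma$ has norm at most $1/(2r)$. In particular $\|\sigma\|\le1$.

Define $S_n:\mathbb K\to\mathbb H_0$ by
$$(S_n\zeta)_{r,u}=\Big(\sum_{v\in A_{r,u}}\zeta_{r,uv}^2\Big)^{1/2}-p_{r,u,n-d}\Big(\sum_{|v|=k}\zeta_{r,uv}^2\Big)^{1/2},$$
taking $p=0$ at dates where it is undefined. This map is 2-Lipschitz, and $\|S_n\zeta\|\le\|\zeta\|$. Under C.2 it does not depend on $n$. In the other setting, $n$ is read from $Z_n$. Set
$$\begin{aligned}\rho(\xi,\theta,z)&=(V_z\Pi_-\sigma,\ V_zJx,\ V_z\zeta^1,\dots,V_z\zeta^{k-1}),\\ M(\xi,\theta,Z_n)&=\gamma\,(\Pi_0\sigma+\Lambda S_n\zeta^k-x,\ \|x\|-b).\end{aligned}$$
Here $\Lambda=4/c$. We take $\gamma>0$ so small that $h=\gamma a_0(1+2\Lambda)$ satisfies
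$$h(1+2\Lambda)\le1,\qquad (1-h)^{-k}\le1+c/4.$$

Start with $\hat\theta_0=0$ and all $\zeta^i=0$. Let block $r$ of the initial $\sigma$ be $e_{r,u}/(2r)$, where $u$ consists of the first $m_r-n_r$ letters of $U_r$. These are the letters dated $0$ or earlier. Property 1 of Definition 3.2 holds.

*Step 2: frozen beliefs.* Start from any state. After $l\ge k$ steps, at date $n$,
$$(S_n\zeta^k)_{r,u}=f_{r,u,n-d}\,|(Jx)_{r,u}|. \tag{b.7}$$
This does not depend on the initial state and has mean zero. Block $r$ of $\sigma$ vanishes once $l>m_r$, so $\|\sigma\|\to0$ uniformly over initial states and shocks. Hence C.1 holds with the $\bar M$ of Definition 3.2.

Now assume C.2 and $p_{r,u,0}\le1/r$. Up to a uniformly vanishing term, the frozen averaging error over a long window is $\gamma\Lambda$ times the norm of the vector with coordinates $|(Jx)_{r,u}|\bar f_{r,u}$. Here $\bar f_{r,u}$ is the time average of $f_{r,u,n}$ over the window. The expected squared norm of this vector is at most $\sup_{r,u}E\bar f_{r,u}^2$.

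For every window, $E\bar f_{r,u}^2\le1/r$. For each of the finitely many pairs $(r,u)$ with $r$ below a given bound, $E\bar f_{r,u}^2\to0$ as the window grows, by ergodicity. So the supremum tends to zero, and A.4 holds.

*Step 3: growth of one coordinate.* Write $\hat\theta_n=(x_n,b_n)$ and $\alpha_n=\gamma a_n\le1$. Each $x_{n+1}$ is a convex combination of $x_n$ and a vector of norm at most $R=1+\Lambda$. Thus $\|x_n\|\le R$ and $0\le b_n\le R$. Along the actual path, (b.7) holds for $n\ge k$ with $x=x_{n-d}$, and $\zeta^k=0$ for $n<k$.

Fix $r$, and put $y_n=(x_n)_{r,U_r}$, $f_n=f_{r,U_r,n}$ and $\chi_n=1/\max(1,\|x_n\|)$. Block $r$ of $\Pi_0\sigma$ equals $e_{r,U_r}/(2r)$ at date $n_r$ and is zero at all other dates. Hence $y_n=0$ for $n\le n_r$, and $y_{n_r+1}=\alpha_{n_r}/(2r)$. For $n>n_r$,
$$y_{n+1}=(1-\alpha_n)y_n+\Lambda\alpha_nf_{n-d}\,\chi_{n-d}\,|y_{n-d}|,$$
where the last term is absent if $n\le n_r+d$.

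We claim that for $n>n_r$ we have $y_n>0$, and that $s_n=y_{n+1}/y_n-1$ satisfies $|s_n|\le\alpha_n(1+2\Lambda)\le h$. If the claim holds at earlier dates and $n>n_r+d$, then
$$1-c/4\le(1+h)^{-d}\le y_{n-d}/y_n\le(1-h)^{-d}\le1+c/4.$$
The recursion then gives the claim at date $n$. For $n\le n_r+d$ the claim is immediate.

By the choice of $\gamma$, $|s_n|\le1/2$ and $s_n^2\le\alpha_n$. Use $\log(1+s)\ge s-s^2$, $|f_n|\le1$ and $1-\chi_n\le\|x_n\|$. For $n>n_r+d$ we obtain
$$\log y_{n+1}-\log y_n\ge\alpha_n\big[-2+\Lambda(f_{n-d}-c/4-\|x_{n-d}\|)\big].$$
For $n_r<n\le n_r+d$ the left side is at least $-2$.

Sum over $n_r<n\le n_r+K_r+d$ and take expectations. By (b.6), $\Lambda c=4$ and the monotonicity of the gains,
$$\log R\ge\log\frac{\gamma a_{n_r}}{2r}-2d+\gamma\tau_r-\Lambda\sum_{n=n_r+1}^{n_r+K_r}\alpha_nE\|x_n\|. \tag{b.8}$$

*Step 4: nonconvergence.* Suppose $b_n\to0$ in probability, so that $Eb_n\to0$. The recursion for $b_n$ reads $\alpha_n\|x_n\|=b_{n+1}-b_n+\alpha_nb_n$. So the last sum in (b.8) is at most
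$$R+\sum_{n=n_r+1}^{n_r+K_r}\alpha_nEb_n.$$
The weights in this sum add up to at most $\gamma\tau_r+d$, and $\tau_r\to\infty$. The sum is therefore $o(\tau_r)$. By (b.6), the right side of (b.8) tends to infinity, which is a contradiction. ∎

We shall use the following approximation fact. A standard Borel space has a refining sequence of finite partitions that generates its $\sigma$-field. So the sets determined by applying one finite-valued Borel map to finitely many coordinates form a generating algebra of the product space. Any Borel set can therefore be approximated by such a set, simultaneously under finitely many probability measures.

*Proof of Theorem 3.4.* Let $P_j$ be the law of $(Z^0,W_j^k)$, and write $\pi=\pi_k$. By stationarity,
$$E\delta_n^{k,L}=\sup_N\Big[\frac1L\sum_{j=1}^LP_j(N)-(\mu\otimes\pi)(N)\Big].$$

(a) ⇒ (b). Choose $l$ with $s_k(l)\le\eta$. Let $p(y,w)$ be the density of the absolutely continuous part of $P_l$ with respect to $\mu\otimes\pi$, and put $\bar p(w)=\int p(y,w)\mu(dy)$. Then $\bar p\le1$ $\pi$-a.e. and $\int\bar p\,d\pi\ge1-\eta$.

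The sequence $p(Z^n,\cdot)$ is stationary, ergodic and Bochner integrable in $L_1(\pi)$. Approximating it by simple functions and using the ergodic theorem gives
$$\eta_L:=E\int\Big|\frac1L\sum_{n=1}^Lp(Z^n,w)-\bar p(w)\Big|\pi(dw)\to0.$$
For $n\ge1$, $Z^0$ is a function of $Z^n$, and $(Z^n,W_{n+l}^k)$ has law $P_l$. Hence, for every Borel set $N$,
$$P_{n+l}(N)\ge E\int1_N(Z^0,w)\,p(Z^n,w)\,\pi(dw).$$
Averaging over $n$ gives
$$\frac1L\sum_{n=1}^LP_{n+l}(N)\ge(\mu\otimes\pi)(N)-\eta-\eta_L.$$
Passing to complements and shifting the index yields $E\delta_0^{k,L}\le\eta+\eta_L+l/L$. This proves A.5.

(b) ⇒ (c), (d). The sequence $\delta_n^{k,L}$ is bounded, stationary and ergodic. If $\sup_nna_n<\infty$, Lemma B.1(c) turns A.5 into A.5′. Now apply Theorem 2.1.

*Failure of* (a). There are $k$ and $c>0$ with $s_k(j)>2c$ for all $j\ge1$. A countable union of null sets gives a set $N$ with $(\mu\otimes\pi)(N)=0$ and $P_j(N)\ge2c$ for all $j$.

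Given $r$ and any $K_r$, approximate $N$ within $\eta=c/(r+2)$ under $\mu\otimes\pi,P_1,\dots,P_{K_r}$. Take the approximating set to be determined by a finite-valued map $Q_r$ applied to the last $m_r$ past shocks and to the block. Its sections are the sets $A_{r,u}$.

Replace by the empty set every section whose $\pi$-probability exceeds $1/r$. By Markov's inequality this affects pasts of probability at most $r\eta$. Now $p_{r,u,0}\le1/r$ for all $u$. By stationarity, whatever the value of $n_r$,
$$Ef_{r,U_r,n_r+j}\ge2c-\eta-r\eta-\eta=c,\qquad 1\le j\le K_r.$$
This gives the first half of (b.6). We obtain the second half in three ways.

1. *Prescribed gains.* Take $n_r=0$, and choose $K_r$ so large that $\tau_r\ge r$.

2. *Prescribed gains and Markov shocks.* Let $p(z_0,w)$ be the density of the absolutely continuous part of the law of $(Z_0,W_j^k)$. By the Markov property, $P_j$ dominates $p\cdot(\mu\otimes\pi)$. So the singular mass of the law of $(Z_0,W_j^k)$ is at least $s_k(j)$, and $N$ may be taken to depend on the past only through $Z_0$. Take $m_r=n_r=1$, and choose $K_r$ with $\tau_r\ge r$.

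3. *Chosen gains.* Take $K_r=r^2$. Enlarge the $m_r$ if necessary so that $m_{r+1}>m_r+K_r+k$, and put $n_r=m_r$. Let $a_n=1/r$, where $r$ is the least index with $n\le n_r+K_r+k$. Then A.2 holds, $a_{n_r}=1/r$ and $\tau_r=r$.

Lemma B.2 supplies the deceptive systems. With $a_n=1/(n+1)$, the system from the first case violates parts (ii) and (iii) of Theorem 2.1. So (c) and (d) both fail. ∎

*Proof of Proposition 3.6.* Choose increasing integers $n_r$ with $a_{n_r}\le1$ and $n_ra_{n_r}\ge2^{r+3}$. Put $l_r=\lceil1/a_{n_r}\rceil\le2^{-r-2}n_r$.

Independently for each $i\in\mathbb Z$ and $r\ge1$, mark date $i$ with type $r$ with probability $1/n_r$. Set $Z_n=1$ if, for some $r$, a mark of type $r$ lies in $(n-l_r,n]$. Otherwise set $Z_n=0$. This process is a factor of an i.i.d. sequence, so it is stationary and ergodic. Also $EZ_0\le\sum_rl_r/n_r\le1/4$.

The events that $[n_r/4,n_r/2]$ contains a mark of type $r$ are independent, with probabilities bounded away from zero. Almost surely infinitely many of them occur. Each produces a run of $l_r$ ones within $[n_r/4,n_r]$, over which the gains sum to at least one. For large $r$, such a run multiplies $|1-\hat\theta_n|$ by at most $e^{-1}$. This is incompatible with $|1-\hat\theta_n|\to1-EZ_0>0$. ∎

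*Proof of Theorem 3.7.* Consider a uniformly equicontinuous family of maps $F$ from $G^q$ to a separable Banach space, bounded by $c$. Given $\eta$, partition $G^q$ into Borel sets $D_0,\dots,D_m$ such that $\pi_q(D_0)\le\eta$ and each $F$ oscillates by at most $\eta$ on each of $D_1,\dots,D_m$.

Let $\hat\pi_{i,L}$ be the empirical law of $W_{i+1}^q,\dots,W_{i+L}^q$. For every $F$ in the family,
$$\Big\|\int F\,d\hat\pi_{i,L}-\int F\,d\pi_q\Big\|\le\Psi_i^L:=2\eta(1+c)+c\sum_{l=0}^m|\hat\pi_{i,L}(D_l)-\pi_q(D_l)|.$$
By ergodicity, $E\Psi_0^L\to2\eta(1+c)$ as $L\to\infty$.

Applied to the family $\{F_l(\xi^\circ,\theta,\cdot):\theta\in B\}$, this bound makes the last term of (b.5) small. The derivation of (b.5) did not use the Hilbert structure, so A.4 holds.

Applied to the family $\{g_k(\theta,\cdot):\theta\in B\}$, the bound lets us replace $2C\delta_i^{k,L}$ in (b.1) and (b.2) by $E[\Psi_i^L\mid\mathscr F_i]$. This sequence is bounded, stationary and ergodic, and its mean can be made arbitrarily small. The proof of Theorem 2.1 then goes through, using Lemma B.1(c) for the almost sure conclusions. ∎

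*Proof of Theorem 3.8.* Proposition 3.1 and Theorem 2.1 show that (a) implies (b). A deceptive system violates Theorem 2.1(iii), so (b) implies (c).

Suppose (a) fails. Then there are $k$ and $c>0$ such that, for every $L$, $E\delta_n^{k,L}>3c$ for infinitely many $n$. Take $K_r=r^2$, and choose dates $n_r$ with
$$E\delta_{n_r}^{k,K_r}>3c,\qquad n_{r+1}>n_r+K_r+k.$$
Choose the set in the definition of $\delta_{n_r}^{k,K_r}$ measurably, so that it nearly attains the supremum. This gives a Borel set of pairs consisting of a history $(Z_0,\dots,Z_{n_r})$ and a block. Its probability under the average of the $K_r$ joint laws exceeds its probability under the average of the corresponding product laws by at least $3c$.

Approximate this set within $c$ under both averages. With $m_r=n_r+1$, we obtain $Q_r$ and $A_{r,u}$ such that
$$\frac1{K_r}\sum_{j=1}^{K_r}Ef_{r,U_r,n_r+j}\ge c.$$
Let $a_n=1/r$, where $r$ is the least index with $n\le n_r+K_r+k$. The gains in the $r$th sum of (b.6) are constant, and $\tau_r=r$. So (b.6) holds, and Lemma B.2 shows that (c) fails. ∎

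*Proof of Proposition 4.1.* (i) With $\Xi$ a single point, A.3 and C.1 hold, with $\bar M(\theta)=f-\int\psi(\theta)-\theta$. Let $\Lambda$ be the Lipschitz constant of $\psi$.

Write a solution of the ODE as $\theta^*+m(t)+v(t)$, with $m(t)$ constant in $x$ and $\int v(t)=0$. Then $\dot v=-v$ and
$$\dot m=-m-\int[\psi(\theta^*+m)-\psi(\theta^*)]-\int[\psi(\theta^*+m+v)-\psi(\theta^*+m)].$$
The first integral is zero or has the sign of $m$. The second is at most $\Lambda\|v\|$ in absolute value. Hence
$$|m(t)|\le e^{-t}(|m(0)|+\Lambda t\|v(0)\|).$$
So $\theta^*$ is asymptotically stable and attracts every ball. Apply Theorem 3.4, Proposition 3.1 and Corollary 2.4.

(ii) Choose integers $0<q_1<q_2<\cdots$ with $2^r\operatorname{dist}(q_r\omega,\mathbb Z)\to0$, and let $\bar\theta(x)=\sum_rr^{-2}\cos(2\pi q_rx)$. In the absence of a reset, step $n$ multiplies the Fourier coefficient of frequency $q$ by
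$$1-a_n-\Lambda a_ne^{2\pi iqZ_n}.$$

By Weyl's theorem [13], for any distinct integers $q_r$, the sequence $q_rz$ is uniformly distributed modulo one for almost every $z$. So almost surely $q_rZ_0\to1/2$ modulo one along a subsequence. For large $r$ in this subsequence and all $n\le2^r$, the multiplier at frequency $q_r$ has real part at least $1+\kappa a_n$, where $\kappa=(\Lambda-1)/2$.

Suppose $\hat\theta_{n_0}=\bar\theta$ and there is no later reset. Then the estimates are bounded. But along the subsequence,
$$\|\hat\theta_{2^r}\|\ge\frac1{2r^2}\prod_{n=n_0}^{2^r-1}\Big(1+\frac\kappa{n+1}\Big)\to\infty,$$
which is a contradiction. ∎

*Proof of Proposition 4.2.* Since $\Xi$ is bounded and $c_0<1$, C.1(a) holds. Frozen states with a common starting point and beliefs $\theta$ and $\theta'$ stay within $c_1\|\theta-\theta'\|/(1-c_0)$ of each other. So $\theta\mapsto\bar M(\theta)+\theta$ is a contraction with modulus $c=\lambda+c_Uc_1/(1-c_0)$. Let $\theta^*$ be its fixed point.

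Variation of constants and Gronwall's inequality give
$$\|\Phi_t\theta-\theta^*\|\le e^{-(1-c)t}\|\theta-\theta^*\|.$$
By induction, $\|\hat\theta_n\|\le\max\{\|\hat\theta_0\|,\ \sup|U|/(1-\lambda)\}$. Theorem 3.7, applied with $D$ ranging over the balls of integer radius, completes the proof. ∎
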